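\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hb}{\widehat b}
\newcommand{\hB}{\widehat B}

\title{A lower bound for parallel finite element solvers
for distributed hyperbolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langer, L\"oscher, Steinbach and Yang solve the space-time finite element
systems of wave control problems in a bounded number of iterations when the
regularization parameter is $\varrho=h^r$, with $r=4$ for the $L^2$ and
$r=2$ for the energy regularization. We show that, on general shape regular
and quasi-uniform meshes in two and three space dimensions, parallel solvers
cannot be robust much beyond this choice. Each processor owns a space-time
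cube of side $H$, computes for free, and broadcasts $w$ bits per interface
node in each round. For the worst mesh and right-hand side, the number $R$
of rounds, setup included, that any algorithm needs to reach a fixed small
relative error satisfies
\[
 R+1\ge c\,\min\big\{\sqrt{\varrho h^{-r}}\,h/H,\ 1/H,\ (H/(wh))^{1/3}\big\}.
\]
For $\varrho\ge h^{r-\delta}$, $0<\delta\le2$, and suitable $H$, this is at
least $c\,w^{-1/3}h^{-\delta/8}$. For the mass-lumped $L^2$ regularization
with $\varrho\le1$, a one-level Schwarz method attains the first term with
logarithmic $w$. When that term is the smallest, no coarse space or
multilevel method can therefore save more than a constant factor in the
worst case. The proof rests on meshes whose wave matrix contains an
arbitrarily weighted planar grid as an exactly decoupled block.
\end{abstract}

\noindent\textbf{MSC:} 49M41, 65M60, 65F08, 65Y05, 68Q11

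\section{Introduction}
Suppose that a target $y_d$ on a space-time cylinder $Q$ is to be tracked by
a wave that is driven by a distributed source. For a given $\varrho>0$, the
state $y_\varrho$ and the control $u_\varrho$ minimize
\begin{equation}
 \mathcal J(y_\varrho,u_\varrho)=\frac12\,\|y_\varrho-y_d\|_{L^2(Q)}^2
 +\frac\varrho2\,\|u_\varrho\|_U^2
\end{equation}
under the constraint
\begin{equation}
 \partial_{tt}y_\varrho-\Delta_xy_\varrho=u_\varrho\quad\text{in }Q,
\end{equation}
with zero initial and Dirichlet data. The space $U$ is either $L^2(Q)$ or,
for the energy regularization, the dual of the test space of the wave
equation. In \cite{LLSY,LS}, the optimality system is discretized by
continuous piecewise linear functions on an unstructured simplicial mesh of
$Q$. Eliminating the control and the adjoint state leaves the symmetric
positive definite system
\begin{equation}\label{system}
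 S_{\varrho h}\mathbf y_{\varrho h}:=
 (B_h^\top A_{\varrho h}^{-1}B_h+M_h)\,\mathbf y_{\varrho h}=\mathbf y_{dh},
\end{equation}
with the wave matrix $B_h$, the mass matrix $M_h$, and the regularization
matrix $A_{\varrho h}$. We put
\[
 \lambda=\varrho\,h^{-r},\qquad r=4\ \text{($L^2$ regularization)},\qquad
 r=2\ \text{(energy regularization)}.
\]
Langer, L\"oscher, Steinbach and Yang \cite[Theorems 3 and 4]{LLSY} prove
that $S_{\varrho h}$ is spectrally equivalent to a diagonal matrix when
$\lambda=1$. They need no CFL condition and no structure of the mesh, and the
resulting solver is easy to parallelize; see also \cite{LLSY2}. For larger
$\varrho$, their argument bounds the condition number by $O(1+\lambda)$.

Since $\varrho$ is also the price of the control, one would like a solver
that works equally well for all $\varrho$. For elliptic state equations such
solvers are well known \cite{PW,SZ}. For the wave equation, preconditioners
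aiming at robustness have been developed for other discretizations
\cite{BSZ,LP}. Lower bounds are available for general matrices. Arjevani and
Shamir \cite{AS} bound the number of communication rounds of algorithms that
obey a span condition, and treat unrestricted algorithms with one round.
One-way communication is studied in \cite{DKS}, and the number of
matrix-vector products in \cite{DEM}. These results rely on a free choice of
the matrix. In \eqref{system} the differential operator has constant
coefficients, and only the mesh is free. We know of no earlier lower bound
for \eqref{system} that allows arbitrary preconditioners.

In this paper, we prove such a bound in space dimensions $d=2,3$. The mesh is
distributed over cubes of side $H$. Local work is free, and in each round
every processor may broadcast $w(H/h)^d$ bits. There are uniformly shape
regular and quasi-uniform meshes, all with the same connectivity, and one
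right-hand side, such that every algorithm that reaches a fixed small
relative error on all these meshes in $R$ rounds, setup included, satisfies
\begin{equation}\label{main}
 R+1\ \ge\ c\,\min\Big\{\frac{\sqrt\lambda\,h}{H},\ \frac1H,\
 \Big(\frac H{wh}\Big)^{1/3}\Big\}.
\end{equation}
For the mass-lumped $L^2$ regularization, which is the variant used in the
parallel experiments of \cite{LLSY}, the first term is attained without any
coarse space, provided that $\varrho\le1$, $H\ge Ch$ and $w\ge C\ln(1/h)$.
For this variant, the exponent in $\varrho=h^4$ is thus the exact threshold
for robust parallel solution on general meshes.

The main step is a mesh construction. By inserting vertices on selected
facets of a uniform mesh, we make $B_h$ carry out a prescribed linear
computation. Solving \eqref{system} then requires applying a product of dense
orthogonal matrices, each of which is known to one processor only. The idea
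of encoding general equations in structured matrices appears in Kyng and
Zhang \cite{KZ}. Our induction over the rounds follows the pattern of pointer
chasing \cite{NW}. An entropy induction for matrix chains over $\mathbb F_2$
on a line of processors is given in \cite{LLMR}.

Section~\ref{sec:pre} fixes the discrete problem and the model of
computation. The meshes are built in Section~\ref{sec:mesh}.
Section~\ref{sec:solvers} contains the lower and the upper bound, and
Section~\ref{sec:end} lists what remains open.

\section{Preliminaries and specifications}\label{sec:pre}
Throughout, $d\in\{2,3\}$, $n=d+1$, and $Q=(0,1)^d\times(0,1)$. All meshes
are conforming, simplicial and shape regular, with element diameters
comparable to $h$. The positive constants $c,C,c_0,\dots$ depend only on
these mesh constants. We write $|\cdot|$ for the Euclidean norm.

\subsection{The discrete problem}
Let $Y_h$ and $P_h$ consist of the continuous piecewise linear functions that
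vanish on the lateral boundary, and at $t=0$ or $t=1$, respectively. In the
nodal bases, $B_h$ represents the form
\[
 b(y,q)=\int_Q(\nabla_xy\cdot\nabla_xq-\partial_ty\,\partial_tq)\,dx\,dt,
 \qquad y\in Y_h,\ q\in P_h,
\]
and $M_h$ is the mass matrix of $Y_h$. The parameter $\varrho$ is constant.
As in \cite{LLSY}, there are three choices for $\varrho A_{\varrho h}$: the
mass matrix of $P_h$, its lumped version (both with $r=4$), and the stiffness
matrix of the space-time Laplacian on $P_h$ (with $r=2$).

For $y\in Y_h$ with nodal vector $\mathbf y$, let
$\|y\|_S^2=\mathbf y^\top S_{\varrho h}\mathbf y$. The matrix
$\hB=2h^{2-n}B_h$ has bounded entries. Mass matrices are spectrally
equivalent to $h^nI$, and the Laplace stiffness matrix is bounded by
$Ch^{n-2}I$. Hence
\begin{equation}\label{scale}
 c|\mathbf y|^2\le h^{-n}\|y\|_{L^2(Q)}^2\le C|\mathbf y|^2,\qquad
 h^{-n}\|y\|_S^2\ge c\,\big(|\mathbf y|^2+\lambda|\hB\mathbf y|^2\big).
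\end{equation}
For $r=4$, the last inequality can also be reversed. Every vector
$\mathbf y_{dh}$ is the load vector of some target, and we normalize it to
have maximum norm $1$.

\subsection{Parallel solvers}
Let $H\ge h$ be the reciprocal of an integer, and divide $Q$ into cubes $Q_i$
of side $H$. Nodes on common faces are assigned to one of their cubes by a
fixed rule. Let $Q_i^+$ be the neighborhood of $Q_i$ of width $H/4$ in the
maximum norm. The input of processor $i$ consists of the elements that meet
$Q_i^+$, with the coordinates and the global numbers of their vertices, and
of the entries of $\mathbf y_{dh}$ at these vertices.

An \emph{$(R,w)$-solver}, $w\ge1$, runs for $R$ rounds. In each round, all
processors simultaneously broadcast $\lfloor w(H/h)^d\rfloor$ bits each. A
message may be any measurable function of the sender's input, the earlier
messages, and shared random bits. At the end, each processor outputs in the
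same way the values of a function $\widetilde y\in Y_h$ at its own nodes. The
solver \emph{reaches the accuracy $\varepsilon$} if
\begin{equation}\label{acc}
 \|\widetilde y-y_{\varrho h}\|_{L^2(Q)}\le\varepsilon\,\|y_{\varrho h}\|_S
\end{equation}
holds with probability at least $1/2$. A relative error $\varepsilon$ in
either the $L^2$ norm or the $S$ norm implies \eqref{acc}.

If $w$ is a suitable multiple of the word length, a bounded number of rounds
suffices for an inner product, for a product with a sparse finite element
matrix, or for a Jacobi step on a level of a geometric multigrid method. It
also suffices for publishing and solving a coarse problem with local matrices
of order $(H/h)^{d/2}$. Exact subdomain solves cost nothing. Messages that
are used to set up a preconditioner are counted.

\section{Space-time finite element meshes}\label{sec:mesh}
Let $1/h$ be an integer. We use the coordinates $z=(x/h,\,2t/h)$, in which
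$\hB$ represents the symmetric form
\[
 \hb(y,q)=\int\sum_{a=1}^n\sigma_a\,\partial_ay\,\partial_aq\,dz,\qquad
 \sigma_1=\dots=\sigma_d=1,\quad\sigma_n=-4 .
\]
We also put $\sigma_0=0$. We first work in all of $\mathbb R^n$.

\subsection{Splitting a facet}
Let $v_a=e_a$ for $1\le a\le n$, $v_0=-(1,\dots,1)$, and $e_0=0$. The
simplices of the Kuhn triangulation have volume $1/n!$. The vertices of each
one form a closed path in $\mathbb Z^n$ that uses each of the steps
$v_0,\dots,v_n$ once. Up to translation, a simplex is therefore described by
a cyclic \emph{word} in the letters $0,\dots,n$. The barycentric coordinate
of the vertex between the steps $a$ and $a'$ has the gradient
$\pm(e_a-e_{a'})$.

Exchanging these two steps gives the neighbor across the opposite facet $F$.
We call $\{a,a'\}$ the \emph{type} of $F$, and denote the union of the two
simplices by $\omega_F$. The two routes enclose the \emph{parallelogram} of
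$F$, with corners $z$, $z+v_a$, $z+v_{a'}$ and $z+v_a+v_{a'}$. With
$\Delta_ay(z)=y(z+v_a)-y(z)$, we define
\[
 J_F(y)=\Delta_a\Delta_{a'}y(z).
\]
A \emph{Kuhn function} is a continuous piecewise linear function on this
triangulation. It is affine on $\omega_F$ if and only if $J_F(y)=0$. The Kuhn
hat function $\varphi_p$ at $p\in\mathbb Z^n$ gives the familiar stencil
\begin{equation}\label{stencil}
 \hb(\varphi_p,y)=\sum_{a=1}^n\sigma_a\big(2y(p)-y(p+e_a)-y(p-e_a)\big)
\end{equation}
for all Kuhn functions $y$.

To \emph{split} $F$, we insert a vertex in its relative interior and divide
each of the two adjacent simplices into $n$ parts. The boundary of $\omega_F$
is unchanged. Let $\psi_F$ be the hat function of the new vertex, and let
$\alpha_F=\hb(\psi_F,\psi_F)$.

\begin{lemma}\label{lem:split}
Let $F$ have the type $\{a,a'\}$. For every Kuhn function $y$,
\[
 \hb(\psi_F,y)=\beta_FJ_F(y),\qquad\beta_F=(\sigma_a+\sigma_{a'})/n!\ne0 .
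\]
For every $\alpha\in\mathbb R$, there is a position of the new vertex,
depending smoothly on $\alpha$, for which $\alpha_F=\alpha$.
\end{lemma}

\begin{proof}
Let $\tau$ be one of the two simplices, and let $\zeta$ be the barycentric
coordinate of its vertex opposite to $F$. On $\omega_F$, the function $y$
differs from an affine function by $-J_F(y)\,\zeta\,\mathbf 1_\tau$. Affine
functions are $\hb$-orthogonal to $\psi_F$. Since $\int_F\psi_F=|F|/n$, the
divergence theorem gives $\int_\tau\nabla\psi_F=-|\tau|\nabla\zeta$. This
proves the first claim.

Let $\theta_0,\dots,\theta_d$ be the barycentric coordinates of the new
vertex in $F$, and let $\zeta_j$ be the corresponding barycentric coordinate
functions of $\tau$. The $j$-th part of $\tau$ has the volume $\theta_j/n!$,
and there $\psi_F=\zeta_j/\theta_j$. If the two words are
$(a,a',u_1,\dots,u_d)$ and $(a',a,u_1,\dots,u_d)$, we obtain
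$n!\,\alpha_F=\sum_jg_j/\theta_j$ with
\[
 g_0=\sigma_a+\sigma_{a'}+2\sigma_{u_1},\quad
 g_d=\sigma_a+\sigma_{a'}+2\sigma_{u_d},\quad
 g_j=2(\sigma_{u_j}+\sigma_{u_{j+1}})\quad(0<j<d).
\]
Both signs occur among these numbers. If $n\in\{a,a'\}$, then $g_0<0<g_1$.
Otherwise, one of $g_1,\dots,g_{d-1}$ is negative, and one of $g_0,g_d$ is
positive.

Suppose that $n_-$ of the $g_j$ are negative, with sum $-g_-$, and that the
other $n_+$ have the sum $g_+$. Choose $\theta_j$ proportional to
$\vartheta>0$ in the first group, and to $1$ in the second. Then
\[
 n!\,\alpha_F=(n_++n_-\vartheta)(g_+-g_-/\vartheta).
\]
This function of $\vartheta$ has a positive derivative and maps $(0,\infty)$
onto $\mathbb R$.
\end{proof}

The indefiniteness of the wave form enters here. If $\alpha_F=0$, the new
unknown acts as a Lagrange multiplier for the constraint $J_F(y)=0$.

\subsection{Rigid and tuned facets}
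Let $m=\binom{n+1}2$ be the number of types. Let $Z$ consist of the points
$z\in\mathbb Z^n$ for which
\[
 2m\mid z_n,\qquad 3\mid z_1z_2,\qquad\text{and, if $d=3$,}\quad 3\mid z_3 .
\]
Let $Z_0\subset Z$ be the subset where both $z_1$ and $z_2$ are divisible by
$3$. A \emph{link} is a pair of points of $Z$ at distance $1$. Thus $Z_0$ is
a stack of square grids in planes parallel to $e_1$ and $e_2$, and each edge
of these grids is a path of three links.

We write $\mathbf e=e_1+\dots+e_d$. For $p\in\mathbb Z^n$, let $F_p$ be the
facet with the vertices $p,\ p+e_1,\ p+e_1+e_2,\dots,\ p+\mathbf e$. It has
the type $\{0,n\}$, its two simplices have the \emph{special words}
$(1,\dots,d,n,0)$ and $(1,\dots,d,0,n)$, and
\begin{equation}\label{transport}
 J_{F_p}(y)=y(p)+y(p+\mathbf e)-y(p-e_n)-y(p+\mathbf e+e_n).
\end{equation}

Number the types other than $\{0,n\}$ and $\{1,2\}$ by $j=1,\dots,m-2$. For
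each of them, we select a pair of words that differ by the exchange of the
two letters and are not special. This is possible because there are $d!$
disjoint pairs for each type. At most two contain a special word, and two do
so only if the letters are adjacent in both special words. For $d=2$, this
happens only for the excluded types.

The \emph{layer} $j$ is the hyperplane $z_n=j$, and the \emph{gap} $j$ is the
set $j\le z_n\le j+1$. In the following list, their numbers are taken modulo
$2m$. We split these facets:
\begin{itemize}
\item[(a)] all $F_p$ outside the layer $m$ whose parallelogram has no corner
 in $Z$;
\item[(b)] for $1\le j\le m-2$, all facets in the gaps $j$ and $-j-1$ that
 belong to the $j$-th selected pair of words;
\item[(c)] all facets of type $\{1,2\}$ in the gap $m$ between the words
 $(1,2,\dots,n,0)$ and $(2,1,\dots,n,0)$; their parallelograms lie in the
 layer $m$;
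\item[(d)] the facets $F_{p+e_n}$, $p\in Z$;
\item[(e)] for each link $\{p,p+e_1\}$, the facet of type $\{1,n\}$ in the
 gap $0$, and for each link $\{p,p+e_2\}$, the facet of type $\{2,n\}$ in the
 gap $-1$, that belongs to the selected pair of words and has the link as a
 side of its parallelogram.
\end{itemize}
The facets (a)--(c) are called \emph{rigid}, and we give them $\alpha_F=0$.
Their parallelograms have no corner in $Z$. The facets (d) and (e) are called
\emph{tuned}.

The sets $\omega_F$ of all these facets have disjoint interiors. Indeed, a
simplex has at most one facet of each type. The families (a) and (d) use only
special words. The families (b) and (e) use none, and each gap contains at
most one pair of words from (b), (c) and (e). The only special simplices in
(c) have their facet $F_p$ in the layer $m$, where it is not split. So all
splittings can be made independently, and every finite element function on
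the new mesh is a Kuhn function plus a combination of the $\psi_F$.

\begin{lemma}\label{lem:rigid}
There is a constant $C$ with the following property. If $p\in Z$ and
$J_F(y)=0$ for all rigid $F$ within distance $C$ of $p$, then $y$ agrees with
an affine function at all $z\in\mathbb Z^n\setminus Z$ with
$|z-p|_\infty\le2$.
\end{lemma}

\begin{proof}
We may assume that $p_n=0$. All statements below are meant near $p$. Each
step passes through at most $m$ layers, and so shrinks the neighborhood by a
bounded amount.

Consider differences whose points lie in the slab $1\le z_n\le m$. By (a),
$\Delta_0\Delta_ny=0$ there. Let $1\le a\le d$. It follows that
$\Delta_a\Delta_ny$ is invariant under the shift by $v_0$, and that
$\Delta_a\Delta_0y$ is invariant under the shift by $v_n$. By (b), each of
them vanishes in one gap, and hence in the slab. For $1\le a<a'\le d$, the
difference $\Delta_a\Delta_{a'}y$ is now invariant under the shift by $v_n$.
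It vanishes in one layer by (b) or (c), and hence in the slab. Thus
$J_F(y)=0$ for all interior facets of the slab, and the lattice values of $y$
there are those of an affine function $y^+$. The same argument gives an
affine function $y^-$ on $-m\le z_n\le-1$.

Let $z\notin Z$ be a lattice point in the layer $0$. The facets $F_{z+e_n}$
and $F_{z+v_0}$ are rigid, so \eqref{transport} gives
$y^+(z)=y(z)=y^-(z)$. These points span the layer affinely. Hence $y^+-y^-$
is a multiple of $z_n$. Finally, $F_z$ is rigid if $z_n=0$ and
$z_1\equiv z_2\equiv1\pmod3$, and $J_{F_z}(y)=0$ shows that this multiple is
zero.
\end{proof}

\subsection{Prescribing a block of the wave matrix}
For $p\in Z$, we define $s_p(y)=-J_{F_{p+e_n}}(y)$. This is $y(p)$ plus a
signed sum of three lattice values outside $Z$. The functional $s_p$ vanishes
on affine functions and on all $\psi_F$, and $s_p(\varphi_q)=\delta_{pq}$ for
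$q\in Z$.

\begin{theorem}\label{thm:mesh}
Let $G=(G_{pq})_{p,q\in Z_0}$ be symmetric, with $|G_{pq}|\le1$, and with
$G_{pq}=0$ unless $p-q\in\{\pm3e_1,\pm3e_2\}$. The new vertices can be placed
so that the following holds, with constants independent of $G$.
\begin{itemize}
\item[(i)] Their barycentric coordinates in their facets are at least $c$.
 Each position is a smooth function of the entries of $G$ within distance $C$.
\item[(ii)] There are finite element functions $\phi_p$, $p\in Z_0$, bounded
 by $C$ and supported within distance $C$ of $p$, such that
 $s_q(\phi_p)=\delta_{pq}$ for $q\in Z_0$, and
 \begin{equation}\label{embed}
  \hb(\phi_p,y)=\sum_{q\in Z_0}G_{pq}\,s_q(y)
 \end{equation}
 for every finite element function $y$ on the new mesh.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose first that $\alpha_F\ne0$ for the tuned facets, and put
$\gamma_F=-\beta_F^2/\alpha_F$. For $p\in Z$, let
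\[
 \chi_p^0=\varphi_p-\sum_{F\text{ tuned}}
 \frac{\beta_F}{\alpha_F}\,J_F(\varphi_p)\,\psi_F .
\]
By Lemma~\ref{lem:split}, $\hb(\chi_p^0,\psi_F)=0$ for all split facets. For
the rigid ones, this holds because $J_F(\varphi_p)=0$. If $y_0$ is the Kuhn
interpolant of $y$, we therefore have
\[
 \hb(\chi_p^0,y)=\hb(\varphi_p,y_0)
 +\sum_{F\text{ tuned}}\gamma_FJ_F(\varphi_p)J_F(y).
\]
Let $\widetilde G_{pq}=\hb(\chi^0_p,\varphi_q)$ for $p,q\in Z$. Write
$\gamma_p$ and $\gamma_{pq}$ for the values $\gamma_F$ in (d) and (e). By
\eqref{stencil},
\[
 \widetilde G_{pq}=-1-\gamma_{pq}\quad\text{for links},\qquad
 \widetilde G_{pp}=2d-8+\gamma_p+\sum_{q}\gamma_{pq},
\]
and all other entries vanish.

On each grid edge $p,u,u',q$, with $p,q\in Z_0$ and increasing coordinates,
we prescribe
\[
 \widetilde G_{pu}=\tfrac12G_{pq},\qquad\widetilde G_{uu'}=-\tfrac14,\qquad
 \widetilde G_{u'q}=\tfrac12 .
\]
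We also prescribe a zero diagonal. This determines
$\gamma_{pq}\in[-\frac32,-\frac12]$ and $\gamma_p\in[3,10]$. The required
values $\alpha_F$ are nonzero and bounded, so Lemma~\ref{lem:split} gives
positions that satisfy (i).

The functional $y\mapsto\hb(\chi_p^0,y)-\sum_{q\in Z}\widetilde G_{pq}s_q(y)$
depends only on the lattice values $y(z)$ with $|z-p|_\infty\le2$. It
vanishes on affine functions and on all $\varphi_q$, $q\in Z$. By
Lemma~\ref{lem:rigid}, it vanishes on the common kernel of the nearby rigid
functionals $J_F$. Hence it is a linear combination $\sum_Fc_{pF}J_F$ of
them. The $c_{pF}$ can be chosen uniformly bounded, because the functional
has bounded coefficients and only finitely many families $(J_F)$ occur up to
translation. For rigid $F$, we have $\hb(\psi_F,y)=\beta_FJ_F(y)$ for
\emph{all} finite element functions $y$, since $\alpha_F=0$. Thus
$\chi_p=\chi_p^0-\sum_Fc_{pF}\beta_F^{-1}\psi_F$ satisfies
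\[
 \hb(\chi_p,y)=\sum_{q\in Z}\widetilde G_{pq}s_q(y),\qquad
 s_q(\chi_p)=\delta_{pq}\qquad(p,q\in Z).
\]

For $p\in Z_0$, set $\phi_p=\chi_p+4\sum\widetilde G_{pu}\,\chi_{u'}$, where
the sum runs over the four paths $p,u,u',q$ that leave $p$. In
$\hb(\phi_p,y)$, the terms with $s_u(y)$ cancel, and $s_q(y)$ has the
coefficient $4\widetilde G_{pu}\widetilde G_{u'q}=G_{pq}$. This proves (ii).
\end{proof}

We obtain a mesh $\mathcal T_h(G)$ of $Q$ by splitting only those listed
facets for which $\omega_F$ lies in the closure of $Q$. By (i), these meshes
are shape regular and quasi-uniform, uniformly in $h$ and $G$. For fixed $h$,
they share one connectivity and one numbering. If $p$ has distance more than
$C$ from the boundary, then $\phi_p\in Y_h\cap P_h$, and \eqref{embed}
remains valid.

\section{Solvers}\label{sec:solvers}
We first show that a product of random orthogonal matrices cannot be applied
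in few rounds. We then encode such products in $\mathcal T_h(G)$.

\subsection{Products of orthogonal matrices}
We denote the mutual information, in natural logarithms, by $I(\cdot\,;\cdot)$.
Besides its chain rule, we use the entropy inequality
\begin{equation}\label{DV}
 \E_{\pi'}f\le\mathrm{KL}(\pi'\|\pi)+\ln\E_\pi e^f
\end{equation}
for probability measures $\pi,\pi'$ and bounded $f$; see
\cite[Chapter 4]{BLM}.

\begin{lemma}\label{lem:chain}
Consider a deterministic broadcast protocol with finite messages and
independent inputs. For $1\le j\le L$, let the input of processor $j$
determine a Haar distributed matrix $U_j\in O(k)$. Let $\mathcal M_j$ denote
the messages of the first $j$ rounds, and put $I_j=I(U_j;\mathcal M_{L-1})$.
If $1\le\mu\le k/2$ is an integer, and $\Pi$ is an orthogonal projection of
rank at most $\mu$ determined by $\mathcal M_{L-1}$, then
\[
 \E\,|\Pi\,U_L\cdots U_1e_1|^2\le
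 \frac8k\sum_{j=1}^L\Big(\mu+\frac{I_j}\mu\Big).
\]
\end{lemma}

\begin{proof}
Let $x_j=U_j\cdots U_1e_1$. Let $a_j$ be the maximum of $\E|\Pi x_j|^2$ over
all projections of rank at most $\mu$ determined by $\mathcal M_{j-1}$. Then
$a_1=\mu/k$, and it suffices to show that
\begin{equation}\label{step}
 a_{j+1}\le a_j+\frac8k\Big(\mu+\frac{I_{j+1}}\mu\Big),\qquad1\le j<L.
\end{equation}

Let $U=U_{j+1}$, and let $\Pi$ be determined by $\mathcal M_j$. Let
$\mathcal F$ consist of $\mathcal M_{j-1}$ and the message of processor $j+1$
in round $j$. Each value of $\mathcal F$ restricts the inputs to a product
set. Given $\mathcal F$, the pair $(x_j,\Pi)$ is a function of the inputs of
the other processors, and is therefore independent of $U$. Moreover, the
conditional law of $x_j$ depends only on $\mathcal M_{j-1}$.

Given $\mathcal F$, draw $\mu$ independent copies $(x^i,\Pi^i)$ of this pair,
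independently of $U$. Write $x^i=u^i+\rho_io^i$. Here $u^i$ is the orthogonal
projection of $x^i$ onto the span of $x^1,\dots,x^{i-1}$,
$\rho_i=|x^i-u^i|\le1$, and $o^i$ is a unit vector, or zero if $\rho_i=0$.
This span is conditionally independent of $x^i$, so $\E|u^i|^2\le a_j$. Let
$\widehat\Pi^i$ project onto the sum of the range of $\Pi^i$ and
$\mathbb R\,Uu^i$. Since $Uu^i\perp Uo^i$,
\begin{equation}\label{pyth}
 |\Pi^iUx^i|^2\le|\widehat\Pi^iUx^i|^2\le|u^i|^2+|\widehat\Pi^iUo^i|^2 .
\end{equation}

For fixed copies, put $\Psi(U)=\sum_{i=1}^\mu|\widehat\Pi^iUo^i|^2$, and
suppose for the moment that $U$ has the Haar distribution. Conditioning on
$Ux^1,\dots,Ux^{i-1}$ fixes $\widehat\Pi^i$ and the earlier terms of $\Psi$.
Unless it is zero, $Uo^i$ is then uniform on the unit sphere of a subspace of
dimension $k'\ge k/2$. Let $g$ be a standard Gaussian vector in that
subspace. Its length and its direction are independent, and $\E|g|^2=k'$.
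Jensen's inequality gives, for the conditional expectations,
\[
 \E\exp\Big(\frac{k'}4|\widehat\Pi^iUo^i|^2\Big)\le
 \E\exp\Big(\frac14|\widehat\Pi^ig|^2\Big)\le2^{(\mu+1)/2}\le e^\mu .
\]
Hence the Haar mean of $e^{k\Psi/8}$ is at most $e^{\mu^2}$.

We now apply \eqref{DV} to the law of $U$ given $\mathcal F$ and to the Haar
measure. The mean of the divergence is $I(U;\mathcal F)\le I_{j+1}$, so that
$\E\Psi\le8(\mu^2+I_{j+1})/k$. The left-hand side of \eqref{pyth} has the
expectation $\E|\Pi x_{j+1}|^2$ for each $i$. Averaging over $i$ proves
\eqref{step}.
\end{proof}

We call $T_1,T_2,\dots$ a sequence of \emph{steps} if each $T_j$ is a
tridiagonal $k\times k$ matrix with entries in $[-1,1]$, and its rows $i$
with $i+j$ even are those of the identity.

\begin{lemma}\label{lem:steps}
Every $U\in O(k)$ is a product of $20k$ consecutive steps, starting at any
given index. The steps depend measurably on $U$. The product of any initial
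part of these steps, and its inverse, have norm at most $8$.
\end{lemma}

\begin{proof}
We use the Givens factorization in the order of Sameh and Kuck \cite{SK}: the
entry $(i,j)$, $i>j$, is removed in stage $k-i+2j-1$ by a rotation of the rows
$i-1$ and $i$. This writes $U$ as a product of at most $2k$ block diagonal
orthogonal matrices with blocks of size at most two. Up to two sign changes,
a block of size two is a rotation by an angle $|\theta|\le\pi/2$. It has the
well-known factorization
\[
 \begin{pmatrix}1&-\tan\frac\theta2\\0&1\end{pmatrix}
 \begin{pmatrix}1&0\\ \sin\theta&1\end{pmatrix}
 \begin{pmatrix}1&-\tan\frac\theta2\\0&1\end{pmatrix}.
\]
Each of these five row operations fits into one of any two consecutive steps,
and different blocks are treated simultaneously. Each shear and its inverse
have norm at most $2$.
\end{proof}

\subsection{The lower bound}
\begin{theorem}\label{thm:lower}
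There are absolute constants $c,\varepsilon_0>0$ such that the following
holds for $d\in\{2,3\}$, each of the three choices of $A_{\varrho h}$, and
all $\varrho>0$, $w\ge1$, $h\le H$ with $1/h,1/H\in\mathbb N$. There is a
right-hand side with entries in $\{0,\pm1\}$ such that every $(R,w)$-solver
that reaches the accuracy $\varepsilon_0$ for it on all meshes
$\mathcal T_h(G)$ satisfies \eqref{main}.
\end{theorem}

\begin{proof}
Put $L=R+1$. We may assume that $H/h$ exceeds a large constant, that
$3L\le1/H$, and that
\begin{equation}\label{short}
 L\,H/h\le c_0\sqrt\lambda
\end{equation}
with a small $c_0$ to be chosen. Otherwise \eqref{main} already holds.

\smallskip\noindent\emph{Step 1: The random mesh.}
Consider the cubes $Q_i=((i-1)H,iH)\times(0,H)^d$, $1\le i\le3L$. The
\emph{core} of $Q_i$ is the concentric cube of side $H/4$. The number $K$ of
planar grids of $Z_0$ that meet the cores is at least $c(H/h)^{d-1}$. We
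label these grids by $\nu=1,\dots,K$, and put $k=\lfloor H/(300h)\rfloor$.

In each grid, we take a strip of $k$ rows parallel to $e_1$. It starts at the
left end of the core of $Q_1$, runs through the cores, and ends at the center
of $Q_{3L}$. We denote its points by $(j,i)$, with the columns
$-1\le j\le\ell+1$ and the rows $1\le i\le k$. Then $\ell\le LH/h$. A point
is called even or odd according to the parity of $i+j$. For $0\le j\le\ell$,
let $X^\nu_j(y)\in\mathbb R^k$ have the $i$-th entry $s_p(y)$, where $p$ is
the even one of the points $(j,i)$ and $(j+1,i)$.

Choose independent Haar matrices $U_i^\nu\in O(k)$ for $1\le i\le L$ and
$1\le\nu\le K$. In strip $\nu$, we assign the steps of $U_i^\nu$ from
Lemma~\ref{lem:steps} to $20k$ consecutive columns in the core of $Q_i$. They
fit, since $60kh\le H/5$. All other steps $T_j^\nu$, $1\le j\le\ell$, are the
identity. The matrices $\Phi_j^\nu=T_j^\nu\cdots T_1^\nu$, with
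$\Phi^\nu_0=I$, and their inverses have norm at most $8$.

Every grid edge has one odd end, so we may define $G$ by its rows at the odd
points. The odd point $(j,i)$, $1\le j\le\ell$, gets the weights
\[
 1,\quad-(T_j^\nu)_{ii},\quad-(T_j^\nu)_{i,i\pm1}
 \qquad\text{towards}\qquad(j+1,i),\quad(j-1,i),\quad(j,i\pm1).
\]
For $i\ge2$, we also join the point of the $i$-th entry of $X_0^\nu$ to its
left neighbor, with weight $1$. All other weights are zero.

We use the mesh $\mathcal T_h(G)$. By Theorem~\ref{thm:mesh}(i), the input of
the processor of $Q_i$, $i\le L$, is a function of
$\mathbf U_i=(U_i^\nu)_\nu$. We give it all of $\mathbf U_i$. The inputs of
the other processors are not random.

\smallskip\noindent\emph{Step 2: Residuals and a kernel function.}
For $y\in Y_h$, let $\xi^\nu(y)$ be the first entry of $X_0^\nu(y)$, and put
\[
 r_0^\nu=X_0^\nu(y)-\xi^\nu(y)e_1,\qquad
 r_j^\nu=X_j^\nu(y)-T_j^\nu X_{j-1}^\nu(y).
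\]
By \eqref{embed}, the nontrivial entries of these vectors are the numbers
$\hb(y,\phi_q)$ at distinct odd points $q$. The functions $\phi_q\in P_h$ are
bounded and local. Therefore
$\sum_{\nu,j}|r_j^\nu|^2\le C|\hB\mathbf y|^2$. Since
$X_j^\nu=\xi^\nu\Phi_j^\nu e_1+\sum_{i\le j}\Phi_j^\nu(\Phi_i^\nu)^{-1}r_i^\nu$,
the Cauchy--Schwarz inequality gives
\begin{equation}\label{drift}
 \sum_\nu|X_j^\nu(y)-\xi^\nu(y)\Phi_j^\nu e_1|^2
 \le C\ell\,|\hB\mathbf y|^2,\qquad0\le j\le\ell .
\end{equation}

Conversely, let $\phi\in Y_h$ be the combination of the $\phi_p$ at the even
points of the columns $0,\dots,\ell+1$ for which
$X_j^\nu(\phi)=\Phi_j^\nu e_1$ for all $j$ and $\nu$. Its coefficient vector
is annihilated by $G$: at odd points by the recursion, and at even points by
parity. Hence \eqref{embed} gives
\begin{equation}\label{kernel}
 B_h\boldsymbol\phi=0,\qquad
 \|\phi\|_S^2=\|\phi\|_{L^2(Q)}^2\le Ch^nK\ell .
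\end{equation}

\smallskip\noindent\emph{Step 3: A solver reveals the products.}
Define the right-hand side by
$\mathbf y_{dh}^\top\mathbf y=f(y):=\sum_\nu\xi^\nu(y)$. Its entries are $0$
and $\pm1$, and it depends neither on $L$ nor on the $U_i^\nu$. The solution
satisfies $f(y_{\varrho h})=\|y_{\varrho h}\|_S^2$ and
$K=f(\phi)\le\|y_{\varrho h}\|_S\|\phi\|_S$. Put $\kappa=K/f(y_{\varrho h})$
and $y_*=\kappa y_{\varrho h}$. Then $\|y_*\|_S\le\|\phi\|_S$. If \eqref{acc}
holds with $\varepsilon=\varepsilon_0\le1$, then \eqref{scale} and
\eqref{kernel} yield
\begin{equation}\label{bounds}
 f(y_*)=K,\qquad|\mathbf y_*|^2+\lambda|\hB\mathbf y_*|^2\le CK\ell,\qquad
 |\kappa\widetilde{\mathbf y}-\mathbf y_*|^2\le C\varepsilon_0^2K\ell .
\end{equation}

Let $\overline X^\nu(y)$ be the mean of $X_j^\nu(y)$ over the columns
$j\le\ell$ to the right of the center of $Q_{L+1}$. There are at least
$\ell/4$ of them, so that
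$\sum_\nu|\overline X^\nu(y)|^2\le C|\mathbf y|^2/\ell$ for all $y$. In these
columns,
\[
 \Phi_j^\nu e_1=x^\nu:=U_L^\nu\cdots U_1^\nu e_1 .
\]
By \eqref{drift} and \eqref{bounds}, the vectors
$z^\nu=\kappa\overline X^\nu(\widetilde y)$ satisfy
\[
 \sum_\nu|z^\nu|^2\le CK,\qquad
 \sum_\nu|z^\nu-\xi^\nu(y_*)x^\nu|^2\le
 CK\Big(\frac{\ell^2}\lambda+\varepsilon_0^2\Big)\le\frac K4 .
\]
The last inequality follows from \eqref{short} if $c_0$ and $\varepsilon_0$
are small enough. Since $|x^\nu|=1$ and $\sum_\nu\xi^\nu(y_*)=K$, we obtain
$\sum_\nu z^\nu\cdot x^\nu\ge K/2$. Let $\Pi^\nu$ project onto the span of
$\overline X^\nu(\widetilde y)$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{reveal}
 \sum_\nu|\Pi^\nu x^\nu|^2\ge c_1K .
\end{equation}

\smallskip\noindent\emph{Step 4: Counting information.}
By averaging, we can fix the random bits of the solver so that \eqref{acc}
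holds with probability at least $1/2$ over the mesh. The values that enter
$\overline X^\nu(\widetilde y)$ are output by the processors of
$Q_{L+1},\dots,Q_{3L}$, whose inputs are not random. So the $\Pi^\nu$ are
determined by the messages $\mathcal M=\mathcal M_{L-1}$.

Given all other inputs, $\mathcal M$ is determined by the messages of
processor $i$. Independence and the chain rule therefore give
\[
 \sum_\nu I(U_i^\nu;\mathcal M)\le I(\mathbf U_i;\mathcal M)\le
 I\big(\mathbf U_i;\mathcal M\mid(\mathbf U_{i'})_{i'\ne i}\big)
 \le Rw(H/h)^d\le CLwkK .
\]
Let $\mu=\lceil\sqrt{Lwk}\,\rceil$. If $\mu>k/2$, then $L^3\ge L\ge ck/w$.
Otherwise, we apply Lemma~\ref{lem:chain} for each $\nu$, and
\eqref{reveal} gives
\[
 \frac{c_1}2\le\frac1K\sum_\nu\E|\Pi^\nu x^\nu|^2\le
 \frac{CL}k\Big(\mu+\frac{Lwk}\mu\Big)\le C\Big(\frac{L^3w}k\Big)^{1/2}.
\]
In both cases $L^3\ge cH/(wh)$, which proves \eqref{main}.
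\end{proof}

\begin{corollary}\label{cor:power}
In the setting of Theorem~\ref{thm:lower}, let $0<\delta\le2$,
$\varrho\ge h^{r-\delta}$, and $1/H=\lfloor h^{-1+3\delta/8}\rfloor$. Then
$R+1\ge c\,w^{-1/3}h^{-\delta/8}$.
\end{corollary}

\begin{proof}
Up to constants, the three terms in \eqref{main} are at least
$h^{-\delta/8}$, $h^{-1+3\delta/8}\ge h^{-\delta/8}$, and
$w^{-1/3}h^{-\delta/8}$.
\end{proof}

Suppose that the setup and each iteration of some method fit into
$h^{-o(1)}$ rounds with $w=h^{-o(1)}$. In the situation of the corollary, the
method then needs at least $h^{-\delta/8+o(1)}$ iterations on some mesh
$\mathcal T_h(G)$.

\begin{remark}
The mesh $\mathcal T_h(0)$ is periodic away from the boundary. If $G$ is
replaced by $\eta G$, $0<\eta\le1$, then all vertices lie within $C\eta h$ of
those of $\mathcal T_h(0)$. The only change in the proof is a factor
$\eta^{-2}$ in \eqref{drift}. So \eqref{main} holds for these small
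perturbations of one mesh, with $\eta^2\lambda$ in place of $\lambda$.
\end{remark}

\subsection{$L^2$ regularization and mass lumping}
The matching upper bound follows from the classical theory of additive
Schwarz methods \cite[Chapter 2]{TW}.

\begin{theorem}\label{thm:upper}
Consider the mass-lumped $L^2$ regularization with $\varrho\le1$. Let
$0<\varepsilon<1$, $H\ge Ch$, and $w\ge C\ln(1/(h\varepsilon))$. There is a
deterministic $(R,w)$-solver with
\[
 R\le C\Big(1+\frac{\sqrt\lambda\,h}H\Big)\ln\frac2\varepsilon
\]
that achieves
$\|\widetilde y-y_{\varrho h}\|_S\le\varepsilon\|y_{\varrho h}\|_S$ for all
meshes with given mesh constants and all normalized right-hand sides.
\end{theorem}

\begin{proof}
The matrix $S=S_{\varrho h}$ now couples only nodes at distance $O(h)$. Let
$S_i$ be its principal submatrix for the nodes within distance $H/8$ of
$Q_i$, which processor $i$ knows. Let $E_i$ extend vectors on these nodes by
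zero, and put $S_{\rm as}^{-1}=\sum_iE_iS_i^{-1}E_i^\top$.

Take a partition of unity subordinate to these neighborhoods, with Lipschitz
constants $C/H$. Let the diagonal matrices $\Theta_i$ multiply by its nodal
values, on $Y_h$ or on $P_h$. The sparse matrices
$\hB\Theta_i-\Theta_i\hB$ have entries of size $O(h/H)$, and their supports
have bounded overlap. By \eqref{scale} and its reverse,
\[
 \sum_i(\Theta_i\mathbf y)^\top S\,\Theta_i\mathbf y\le
 C\Lambda\,\mathbf y^\top S\mathbf y,\qquad\Lambda=1+\lambda h^2/H^2 .
\]
Recall that $\mathbf y^\top S_{\rm as}\mathbf y$ is the minimum of
$\sum_i\mathbf y_i^\top S_i\mathbf y_i$ over all decompositions
$\mathbf y=\sum_iE_i\mathbf y_i$. Together with the bounded overlap, this
gives $cS\le S_{\rm as}\le C\Lambda S$.

Let $\Gamma$ be the set of nodes within distance $O(h)$ of the faces of the
cubes, so that the remaining nodes of different cubes are not coupled.
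Eliminating these nodes leaves a system with a matrix $S_\Gamma$, whose
inverse is the $\Gamma$-block of $S^{-1}$. We precondition it with the
$\Gamma$-block of $S_{\rm as}^{-1}$. The preconditioned spectrum lies in
$[c/\Lambda,C]$. Starting from zero, $C\sqrt\Lambda\ln(2/\varepsilon)$
Chebyshev steps thus reduce the error in the $S_\Gamma$ norm to at most
$\frac\varepsilon2\|y_{\varrho h}\|_S$.

The reduced right-hand side, a product with $S_\Gamma$, and an application of
the preconditioner are sums of local contributions. That of processor $i$
involves only the $O((H/h)^d)$ nodes of $\Gamma$ in $Q_i^+$. So each of these
operations takes one round, and all iterates are public. At the end, each
processor solves for its interior nodes. The error in the $S$ norm then
equals the interface error in the $S_\Gamma$ norm.

It remains to round the messages. A perturbation of the Chebyshev recurrence
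is propagated over $j$ steps by a Chebyshev polynomial of the second kind,
times a factor at most $1$. It therefore grows by at most $j+1$ in the
$S_\Gamma$ norm. Since $\varrho\le1$, the positive definite matrices above
and their inverses have norms at most $h^{-C}$, and
$h^C\le\|y_{\varrho h}\|_S\le h^{-C}$. Hence $C\ln(1/(h\varepsilon))$ bits
for each value and its node number keep the total perturbation below
$\frac\varepsilon2\|y_{\varrho h}\|_S$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the following
result.

\begin{corollary}\label{cor:sharp}
Consider the mass-lumped $L^2$ regularization, with mesh constants that admit
the meshes $\mathcal T_h(G)$. Let $H\ge Ch$, $w\ge C\ln(1/h)$, and
\[
 \varrho\le\min\big\{h^2,\ h^4(H/h)^{8/3}w^{-2/3}\big\}.
\]
The least number $R^*$ of rounds in which the accuracy $\varepsilon_0$ can be
reached for all meshes and all normalized right-hand sides satisfies
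\[
 c\Big(1+\frac{\sqrt\varrho}{hH}\Big)\le R^*+1\le
 C\Big(1+\frac{\sqrt\varrho}{hH}\Big).
\]
\end{corollary}

\section{Conclusion and outlook}\label{sec:end}
In \cite{LLSY}, the relation $\varrho=h^r$ comes from balancing two errors.
We have shown that, for $d=2,3$ and general meshes, it also limits the
robustness of every parallel solver with messages of interface size. For the
mass-lumped $L^2$ regularization, $h^{-o(1)}$ rounds with $w=h^{-o(1)}$
suffice for all $H\ge Ch$ if and only if $\varrho\le h^{4-o(1)}$. In the
range of Corollary~\ref{cor:sharp}, the one-level Schwarz method is optimal
up to a constant factor, so that coarse corrections do not help in the worst
case.

The lower bound concerns specially designed meshes and a rough right-hand
side, and it counts the setup. It does not exclude faster solvers on uniform
meshes or for other discretizations. The case $d=1$ is not covered. We also
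do not know whether the exponent $1/3$ in \eqref{main} is sharp. It cannot
exceed $1$, up to logarithmic factors, because the processors can publish
the entire mesh. Finally, a matching upper bound for the energy
regularization remains to be found.

\begin{thebibliography}{99}
\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of
distributed convex learning and optimization, 2015. arXiv:1506.01900.

\bibitem{BSZ} A.~Beigl, J.~Sogn, and W.~Zulehner. Robust preconditioners for
multiple saddle point problems and applications to optimal control problems.
{\em SIAM J. Matrix Anal. Appl.}, 41:1590--1615, 2020.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. {\em Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{DKS} Y.~Dagan, G.~Kur, and O.~Shamir. Space lower bounds for linear
prediction in the streaming model, 2019. arXiv:1902.03498.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The
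matrix-vector complexity of $Ax=b$, 2026. arXiv:2602.04842.

\bibitem{KZ} R.~Kyng and P.~Zhang. Hardness results for structured linear
systems. In {\em Proc. 58th FOCS}, 2017.

\bibitem{LLMR} M.~Langberg, S.~Li, S.~V. Mani Jayaraman, and A.~Rudra.
Topology dependent bounds for FAQs, 2020. arXiv:2003.05575.

\bibitem{LLSY} U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang. Robust
finite element solvers for distributed hyperbolic optimal control problems,
2024. arXiv:2404.03756.

\bibitem{LLSY2} U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang.
State-based nested iteration solution of optimal control problems with PDE
constraints, 2025. arXiv:2505.19062.

\bibitem{LP} J.~Liu and J.~W. Pearson. Parameter-robust preconditioning for
the optimal control of the wave equation. {\em Numer. Algorithms},
83:1171--1203, 2020.

\bibitem{LS} R.~L\"oscher and O.~Steinbach. Space-time finite element methods
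for distributed optimal control of the wave equation. {\em SIAM J. Numer.
Anal.}, 62:452--475, 2024.

\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity
revisited. {\em SIAM J. Comput.}, 22:211--219, 1993.

\bibitem{PW} J.~W. Pearson and A.~J. Wathen. A new approximation of the Schur
complement in preconditioners for PDE-constrained optimization. {\em Numer.
Linear Algebra Appl.}, 19:816--829, 2012.

\bibitem{SK} A.~H. Sameh and D.~J. Kuck. On stable parallel linear system
solvers. {\em J. ACM}, 25:81--91, 1978.

\bibitem{SZ} J.~Sch\"oberl and W.~Zulehner. Symmetric indefinite
preconditioners for saddle point problems with applications to
PDE-constrained optimization problems. {\em SIAM J. Matrix Anal. Appl.},
29:752--773, 2007.

\bibitem{TW} A.~Toselli and O.~Widlund. {\em Domain Decomposition Methods:
Algorithms and Theory}. Springer, 2005.
\end{thebibliography}
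\end{document}
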